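\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Sharp uniform rates for spatial series regression]{Sharp conditions for optimal uniform rates in series ridge regression for spatial data on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

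\begin{abstract}
This paper determines when spline and wavelet series ridge estimators of a spatial trend attain Stone's uniform rate. The data are observed at $n$ random sites in a region of volume $A_n\lesssim n$, and the trend has smoothness $r>0$. The error field has $q$ moments and strong mixing coefficients $\alpha(a;b)\lesssim a^{-d\gamma}b^s$, where $a$ is the distance, $b$ is the volume, and $s\ge1$. We prove that the rate $(\log A_n/A_n)^{r/(2r+d)}$ is guaranteed if and only if $\gamma\ge s+d/(2r)$ and $p:=q(\gamma+1)/(q+\gamma)\ge2+d/r$. This improves the uniform rate theorem of Kurisu and Matsuda. For $\gamma\ge s$ and $p>2$, we also find the best rate of linear estimators, attained by series ridge estimators, and the minimax rate, attained by a robust spline estimator. There are no logarithmic gaps. The main tool is a Fuk--Nagaev inequality for random fields whose mixing coefficients grow with the volume.
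\end{abstract}

\maketitle

\section{Introduction}

A map of a spatial trend should be accurate at all locations at once, so the uniform norm is a natural loss for spatial data. For independent errors and an $r$-smooth function of $d$ variables, the best uniform rate is $(\log n/n)^{r/(2r+d)}$ (\cite{St82}). \cite{KM}, hereafter KM, considered $n$ irregularly spaced sites in a region of volume $A_n$, with errors from a $\beta$-mixing random field. Their Theorem 2.1 gives the rate $(\log n/A_n)^{r/(2r+d)}$ for spline and wavelet series ridge estimators. It requires $r\ge d$, fast mixing, a very small penalty, and an upper bound on $n$ in terms of $A_n$.

Our aim is to replace these requirements by a necessary and sufficient condition, and to find the best rates when that condition fails. We use the model of KM, with the sampling design of \cite{La03}. The error field has $q$ moments and satisfies $\alpha(a;b)\lesssim a^{-d\gamma}b^s$ for sets of volume $b$ at distance $a$.

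For series estimators with independent or martingale difference errors, optimal uniform rates are due to \cite{BCCK} and \cite{CC15}; the latter need $2+d/r$ moments. \cite{LR16} obtain slower rates under cross-sectional dependence. For kernel and local polynomial estimators of a spatial trend, sufficient conditions are given by \cite{EM07} and \cite{KM22}. Median-of-means methods for $\alpha$-mixing sequences are studied by \cite{LT26}. On the probabilistic side, \citet[Chapter 6]{Rio} proves a Fuk--Nagaev inequality for mixing sequences, where the coefficients do not depend on the volume. For fields, see the Bernstein inequality of \cite{VKF} and the moment inequalities of \cite{BCZ}. We know of no earlier result that identifies the effect of the volume exponent $s$ on uniform rates.

Our contributions are the following. First, we show that the series ridge estimator attains the rate $(\log A_n/A_n)^{r/(2r+d)}$ over the whole model exactly when
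\[
\gamma\ge s+\frac d{2r}\qquad\text{and}\qquad p:=\frac{q(\gamma+1)}{q+\gamma}\ge2+\frac dr .
\]
The boundary cases are included. Every $r>0$ is allowed, $n/A_n$ may grow arbitrarily fast, and the penalty may be as large as the rate itself.

Second, for $\gamma\ge s$ and $p>2$, we determine the best rate of linear estimators and the best rate of all estimators. The first condition above is needed by every estimator, while the second is the price of linearity. The lower bounds hold under both pure and mixed increasing domain sampling.

Third, we prove a Fuk--Nagaev inequality for arbitrary finite subsets of $\Z^d$. Besides two terms of Rio's form, it has a third term caused by the volume dependence. The new step writes a damped characteristic function of a block as an average over sparse random subsets of the block. The mixing condition is then applied to these subsets only.

Fourth, we construct stationary fields that show the sharpness of these results. One of them has the covariance function of a finitely dependent Gaussian field, yet contains rare bumps that cannot be told from a trend.

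Section \ref{sec:main} gives the setting and the main results, Section \ref{sec:ex} the least favorable fields, and Section \ref{sec:con} some remaining questions. Proofs and auxiliary lemmas are in the Appendix.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ depend only on the fixed parameters of the model, the design and the sieve. For a finite set $T\subset\Z^d$, $|T|$ is its cardinality. Distances $d(T,T')$ are taken in the $\ell^\infty$-norm. The symbol $\|\cdot\|_\infty$ denotes the supremum norm of a function or vector, and the largest absolute row sum of a matrix. For a random variable, $\|\cdot\|_q$ is the $L^q$-norm. All $\sigma$-fields are completed.

\section{Series trend estimators}\label{sec:main}

We describe the model, the design and the dependence condition in Sections \ref{ss:model}--\ref{ss:dep}. Sections \ref{ss:unif} and \ref{ss:opt} treat series ridge estimators, and Section \ref{ss:rob} treats arbitrary estimators.

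\subsection{Spatial trend regression model}\label{ss:model}
Let $R_0=[-1/2,1/2]^d$, $R_n=\prod_{j=1}^d[-A_{n,j}/2,A_{n,j}/2]$ and $A_n=\prod_jA_{n,j}$. For $x\in\R^d$, put $x/A_n=(x_j/A_{n,j})_j$ and $A_nx=(A_{n,j}x_j)_j$. We observe sites $S_i\in R_n$ and
\begin{equation}
Y(S_i)=m_0\Big(\frac{S_i}{A_n}\Big)+v_i,\qquad v_i=\eta\Big(\frac{S_i}{A_n}\Big)e(S_i)+\sigma_\varepsilon\Big(\frac{S_i}{A_n}\Big)\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The trend $m_0$ lies in the H\"older space $\Lambda^r(R_0)$, $r>0$. Its norm is the maximum of the supremum norms of the derivatives of order at most $\lceil r\rceil-1$ and the H\"older constants, with exponent $r+1-\lceil r\rceil$, of the highest of them.

\subsection{Sampling design}

\begin{assumption}\label{a:design}\leavevmode
\begin{itemize}
\item[(i)] $A_n\to\infty$ and $A_n\lesssim n$.
\item[(ii)] The $S_i$ are i.i.d.\ with density $A_n^{-1}g(\cdot/A_n)$, where $g$ is a density on $R_0$ bounded away from zero and infinity.
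\item[(iii)] The sites, the field $e$ and the sequence $\{\varepsilon_i\}$ are independent.
\end{itemize}
\end{assumption}

Condition (i) covers the pure ($A_n\asymp n$) and the mixed ($A_n=o(n)$) increasing domain cases. We call $R_n$ \emph{regular} if $A_{n,j}\asymp A_n^{1/d}$ for all $j$. The upper bounds for series ridge estimators do not need regularity.

\subsection{Dependence structure}\label{ss:dep}
For two $\sigma$-fields, let $\bar\alpha(\mathcal F,\cG)=\sup_{F\in\mathcal F,G\in\cG}|\Prob(F\cap G)-\Prob(F)\Prob(G)|$. For $T\subset\Z^d$, let $\mathcal F_e(T)=\sigma(e(x):x\in T+[0,1)^d)$. For $a,b\ge1$, define
\[
\alpha(a;b)=\sup\{\bar\alpha(\mathcal F_e(T),\mathcal F_e(T')):d(T,T')\ge a,\ |T|\le b,\ |T'|\le b\}.
\]
The coefficient $\beta(a;b)\ge\alpha(a;b)$ is defined in the same way from the total variation distance between the joint law and the product of its marginals. Fix $q>2$, $\gamma>0$, $s\ge1$ and $K_0\ge1$, and put
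\[
p=\frac{q(\gamma+1)}{q+\gamma}.
\]

\begin{assumption}\label{a:model}\leavevmode
\begin{itemize}
\item[(i)] The $\Lambda^r(R_0)$-norm of $m_0$ is at most $K_0$, and $\eta,\sigma_\varepsilon:R_0\to(0,K_0]$ are measurable.
\item[(ii)] The field $e$ is jointly measurable and strictly stationary, and the $\varepsilon_i$ are i.i.d. Both $e(0)$ and $\varepsilon_1$ have mean zero, variance one, and $q$th absolute moment at most $K_0$.
\item[(iii)] $\alpha(a;b)\le K_0a^{-d\gamma}b^s$ for all $a,b\ge1$.
\end{itemize}
\end{assumption}

Let $\cM$ be the set of all models that satisfy Assumption \ref{a:model}. In lower bounds, $K_0$ is understood to exceed a constant depending on $d,q,\gamma,s$, so that $\cM$ contains the fields of Section \ref{sec:ex}.

Note that $p<\gamma+1$. The inequality $p>2$ is equivalent to $\gamma(1-2/q)>1$, the usual condition for summable covariances. The inequality $\gamma\ge s$ says that the bound in (iii) stays bounded when two cubes and the gap between them are dilated together.

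The next result is the basis of our upper bounds. It concerns $\sigma$-fields $(\cG_k)_{k\in\Lambda}$, indexed by a finite set $\Lambda\subset\Z^d$, such that
\begin{equation}\label{eq:mix}
\bar\alpha\Big(\bigvee_{k\in T}\cG_k,\bigvee_{k\in T'}\cG_k\Big)\le\kappa\,d(T,T')^{-d\gamma}(|T|+|T'|)^s\quad\text{for disjoint nonempty }T,T'\subset\Lambda.
\end{equation}

\begin{proposition}\label{p:FN}
Let $\gamma\ge s$ and $p>2$, and suppose that \eqref{eq:mix} holds with $1\le|\Lambda|\le V$. Let $X_k$ be $\cG_k$-measurable with $\E X_k=0$ and $\|X_k\|_q\le1$. There is $C=C(d,q,\gamma,s,\kappa)$ such that, for all $L\ge1$ and $x\ge\sqrt{LV}$,
\begin{equation}\label{eq:FN}
\Prob\Big(\Big|\sum_{k\in\Lambda}X_k\Big|>Cx\Big)\le C\left\{\Big(\frac{LV}{\ee x^2}\Big)^L+\frac{L^{p-1}V}{x^p}+\frac{V^{2s-\gamma}}{x^{2s}}\right\}.
\end{equation}
\end{proposition}

The exponent $p$ and the form of the first two terms are those of Rio's inequality for sequences. The third term cannot be dropped in general, since Proposition \ref{p:rate} would then contradict Proposition \ref{p:gauss} when $s=\gamma$ and $p\ge2+d/r$.

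\subsection{Uniform convergence rates}\label{ss:unif}
Let $\psi_J=(\psi_{J,1},\dots,\psi_{J,J})'$ be a vector of basis functions. The series ridge estimator with penalty $\varsigma=\varsigma_{J,n}\ge0$ is
\[
\hat m(z)=\psi_J(z)'(\hat G+\varsigma I_J)^-\frac1n\sum_{i=1}^n\psi_J\Big(\frac{S_i}{A_n}\Big)Y(S_i),\qquad
\hat G=\frac1n\sum_{i=1}^n\psi_J\Big(\frac{S_i}{A_n}\Big)\psi_J\Big(\frac{S_i}{A_n}\Big)',
\]
where $(\cdot)^-$ is the Moore--Penrose inverse.

\begin{assumption}\label{a:sieve}
The basis is a tensor product of $d$ univariate bases of dimension $\asymp J^{1/d}$. These are $L^2$-normalized B-splines of degree $\varrho$ with quasi-uniform knots, or orthonormal boundary-corrected wavelets of regularity $\varrho$, where $\varrho>\max\{r,1\}$.
\end{assumption}

These are the sieves of KM. An orthogonal change of basis does not alter $\hat m$, so for wavelets we may use the scaling functions of the finest level. We need only the following standard properties; see \cite{Sc07}, \cite{CDV} and \citet[Section 6]{CC15}.
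\begin{itemize}
\item[(B1)] $\|\psi_{J,j}\|_\infty\lesssim\sqrt J$, each support has diameter $\lesssim J^{-1/d}$, and each cube of side $J^{-1/d}$ meets a bounded number of supports.
\item[(B2)] The eigenvalues of $\int_{R_0}\psi_J\psi_J'$ are bounded away from zero and infinity.
\item[(B3)] The span contains the constants, and $\inf_\beta\|m_0-\psi_J'\beta\|_\infty\lesssim J^{-r/d}$ uniformly over $\cM$.
\end{itemize}

\begin{proposition}\label{p:rate}
Suppose that Assumptions \ref{a:design} and \ref{a:sieve} hold, $\gamma\ge s$, $p>2$, $\varsigma\le1$, and $J\le A_n^{1-c}$ for some $c>0$. There are events $\cE_n$, determined by the sites, with $\Prob(\cE_n^c)\lesssim J\exp(-c'A_n/J)$, such that uniformly in $L\ge1$,
\begin{equation}\label{eq:rate}
\sup_{\cM}\E\big[\|\hat m-m_0\|_\infty1_{\cE_n}\big]\lesssim J^{-\frac rd}+\varsigma+J^{\frac1{2L}}\sqrt{\frac{LJ}{A_n}}+J\Big(\frac L{A_n}\Big)^{1-\frac1p}+\Big(\frac{J^{\gamma+1}}{A_n^\gamma}\Big)^{\frac1{2s}}.
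\end{equation}
\end{proposition}

With $L=\log A_n$, the third term is the usual stochastic error $\sqrt{J\log A_n/A_n}$. The penalty contributes $\varsigma$, compared with $\varsigma J$ in Corollary 2.1 of KM. The sample size $n$ does not appear.

\subsection{Optimal uniform rates for spline and wavelet estimators}\label{ss:opt}
Define
\[
\delta_{n,1}=\Big(\frac{\log A_n}{A_n}\Big)^{\frac r{2r+d}},\qquad
\delta_{n,2}=A_n^{-\frac{\gamma r}{2sr+(\gamma+1)d}},\qquad
\delta_{n,3}=A_n^{-(1-\frac1p)\frac r{r+d}},
\]
and consider the conditions
\begin{align}
\gamma&\ge s+d/(2r),\label{eq:C1}\\
p&\ge2+d/r.\label{eq:C2}
\end{align}
If \eqref{eq:C1} holds, then $\delta_{n,2}\lesssim\delta_{n,1}$. Otherwise $\delta_{n,2}/\delta_{n,1}$ grows at least like a power of $A_n$. Condition \eqref{eq:C2} plays the same role for $\delta_{n,3}$. Our main result is the following.

\begin{theorem}\label{t:main}
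Suppose that Assumptions \ref{a:design} and \ref{a:sieve} hold. Let $J\asymp(A_n/\log A_n)^{d/(2r+d)}$ and $0\le\varsigma\lesssim\delta_{n,1}$.
\begin{itemize}
\item[(i)] If \eqref{eq:C1} and \eqref{eq:C2} hold, then uniformly over $\cM$,
\[
\|\hat m-m_0\|_\infty=O_p\left(\Big(\frac{\log A_n}{A_n}\Big)^{\frac r{2r+d}}\right).
\]
\item[(ii)] If one of them fails and $R_n$ is regular, then for some $c>0$,
\[
\liminf_{n\to\infty}\sup_{\cM}\Prob\big(\|\hat m-m_0\|_\infty\ge A_n^c\delta_{n,1}\big)>0.
\]
\end{itemize}
\end{theorem}

Theorem 2.1 of KM assumes $r\ge d$ and $\varsigma\lesssim\delta_{n,1}/J$. Their Assumption 2.4(iii) also implies $n=o(A_n^{qr/(2r+d)})$, and hence $q>2+d/r$ and $\log n\asymp\log A_n$. Part (i) removes the restrictions on $r$ and $n$ and relaxes the one on $\varsigma$.

To compare the dependence conditions, recall that KM define $\beta(a;b)$ through finite unions of cubes of total volume at most $b$. If the cubes may be arbitrarily small, their Assumption 2.2(ii) forces $e$ to be finitely dependent, as observed by \cite{Br89}. Indeed, if the values of $e$ on two finite sets at distance more than $a$ were dependent, many distant translates of this pair would give $\beta(a;1)=1$. A finitely dependent field satisfies Assumption \ref{a:model}(iii) for every $\gamma$, so part (i) contains their theorem.

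If instead unit cubes are used and $\beta(a;b)\asymp\min\{1,a^{-d\gamma}b^s\}$, their Assumptions 2.2(ii) and 2.4(iii) require
\[
(\gamma+1)\Big(\frac r{2r+d}-\frac1q\Big)>1+s.
\]
This implies \eqref{eq:C1}, whereas \eqref{eq:C2} only asks that the left side be at least $1-1/q$. For example, let $d=r=2$, $q=9$ and $s=1$. Then KM need $\beta$-mixing faster than $a^{-16}$, and the exact threshold is $\alpha$-mixing at rate $a^{-6}$. As $\gamma\to\infty$, the moment threshold in \eqref{eq:C2} tends to the value $2+d/r$ of \cite{CC15}.

The next result shows that other tuning parameters or other linear smoothers do not help. An estimator is \emph{linear} if it has the form $\sum_ia_i(z)Y(S_i)$, where the bounded functions $a_i$ may depend on the sites.

\begin{theorem}\label{t:lin}
Suppose that Assumptions \ref{a:design} and \ref{a:sieve} hold, $R_n$ is regular, $\gamma\ge s$ and $p>2$. Then
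\[
\inf_{\check m\ \mathrm{linear}}\ \sup_{\cM}\E\|\check m-m_0\|_\infty\asymp\bar\delta_n:=\delta_{n,1}+\delta_{n,2}+\delta_{n,3}.
\]
The rate is attained by $\hat m$ with $J\asymp\bar\delta_n^{-d/r}$ and $A_n^{-1}\lesssim\varsigma\lesssim\bar\delta_n$.
\end{theorem}

\subsection{Minimax rates and a robust spline estimator}\label{ss:rob}
A nonlinear series estimator removes the term $\delta_{n,3}$. It combines the median-of-means idea (\cite{NY83}) with least quantile fitting (\cite{Ro84}).

Take the spline sieve of Assumption \ref{a:sieve} with the same equally spaced knots on every axis. After rescaling, the knots divide $R_n$ into $\asymp J$ \emph{cells}. Divide each cell into $K=k^d$ congruent \emph{boxes}, $k$ along each axis. The \emph{core} of a box consists of the cubes $u+[0,1)^d$, $u\in\Z^d$, that lie in the concentric box of half the side lengths. From each core cube that contains a site, retain the site with the smallest index.

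For a box $B$, let $\bar r_B(f)$ be the average of $Y(S_i)-f(S_i/A_n)$ over its retained sites, or zero if there are none. In each cell take the $\lceil3K/4\rceil$th smallest of the numbers $|\bar r_B(f)|$, and let $T(f)$ be the maximum of these values over the cells. Let $\tilde m$ be a measurably chosen spline that minimizes $T$ to within $1/A_n$.

\begin{theorem}\label{t:minimax}
Suppose that Assumption \ref{a:design} holds, $R_n$ is regular, $\gamma\ge s$ and $p>2$. Then the minimax rate in probability is $\delta_{n,1}+\delta_{n,2}$, in the following sense.
\begin{itemize}
\item[(i)] For some $c>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\inf_{\check m}\sup_{\cM}\Prob\big(\|\check m-m_0\|_\infty\ge c(\delta_{n,1}+\delta_{n,2})\big)\ge3/8.
\]
\item[(ii)] If \eqref{eq:C1} holds, $J\asymp\delta_{n,1}^{-d/r}$ and $K\asymp\log A_n$, then $\sup_{\cM}\Prob(\|\tilde m-m_0\|_\infty>C\delta_{n,1})\to0$.
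\item[(iii)] If \eqref{eq:C1} fails, $\lambda\ge1$ is fixed, $J\asymp\delta_{n,2}^{-d/r}$ and $K\asymp\lambda^2A_n\delta_{n,2}^{2+d/r}$, then, with $C$ independent of $\lambda$,
\[
\limsup_{n\to\infty}\sup_{\cM}\Prob(\|\tilde m-m_0\|_\infty>C\lambda\delta_{n,2})\le C\lambda^{-2s}.
\]
\end{itemize}
\end{theorem}

In the example above, $\tilde m$ attains Stone's rate already at the mixing rate $a^{-3}$, and no estimator does so at a slower polynomial rate. Part (i) also shows that $\delta_{n,1}$ is optimal under mixed increasing domain sampling, where Stone's lower bound in terms of $n$ does not match it.

\section{Examples}\label{sec:ex}

This section constructs the fields behind our lower bounds. Throughout, Assumption \ref{a:design} holds, $R_n$ is regular, $\eta=\sigma_\varepsilon=1$, and the $\varepsilon_i$ are standard normal. Let $W$ be Gaussian white noise on $\R^d$, and let $G(x)=W(1_{x+R_0})$. Fix a smooth $\phi\ge0$ supported in $R_0$ with $\int\phi^2=1$ and $\phi(0)>0$.

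\subsection{A perturbed Gaussian moving average}
We change the law of $W$ in a few directions while keeping its low moments. Moment matching in a hidden direction is a known device for lower bounds; see, e.g., \cite{DKS}. Here it serves to keep the mixing coefficients small.

Let $\gamma\ge s$, $\ell\ge1$, $V=\ell^d$ and $1\le t\le\sqrt V$. Put $k=\lfloor2s\rfloor\ge2$, and let $Z$ be standard normal. Choose bounded functions $h_0,\dots,h_k$ with $\E[h_i(Z)Z^j]=1\{i=j\}$ for $0\le i,j\le k$; polynomials cut off outside $[-1,1]$ will do. Then $h=\sum_i\E[(Z+t)^i]h_i$ satisfies $\|h\|_\infty\le C_st^k$ and
\begin{equation}\label{eq:match}
\E[h(Z)P(Z)]=\E P(Z+t)\quad\text{for every polynomial $P$ of degree at most }k.
\end{equation}
Set $\pi=V^{s-\gamma}t^{-2s}/(2C_s)$, so that $\pi\le\pi\|h\|_\infty\le1/2$. Define
\[
\phi_y(x)=V^{-1/2}\phi((x-y)/\ell),\qquad u_y(x)=\int_{x+R_0}\phi_y,\qquad Z_y=W(\phi_y).
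\]

Let $\Pi$ be a Poisson process of intensity $2^{-d-3}/V$ with independent marks, independent of $W$. With probability $\pi$, a point $y$ is marked ``shift'', and we put $Z_y^*=Z_y+t$. Otherwise its mark is a number $Z_y^*$ with density $(1-\pi h)/(1-\pi)$ with respect to $N(0,1)$. Call a point \emph{isolated} if no other point lies within $\ell^\infty$-distance $\ell$, and define
\begin{equation}\label{eq:field1}
e(x)=G(x)+\sum_{y\in\Pi\ \mathrm{isolated}}(Z_y^*-Z_y)u_y(x).
\end{equation}

\begin{proposition}\label{p:gauss}
Let $\gamma\ge s$.
\begin{itemize}
\item[(i)] The field \eqref{eq:field1} has the same covariance function as $G$. It satisfies Assumption \ref{a:model}(ii) and (iii), even with $\beta$ in place of $\alpha$, for a constant $K_0$ independent of $\ell$ and $t$.
\item[(ii)] The lower bound in Theorem \ref{t:minimax}(i) holds, whatever the value of $p$.
\end{itemize}
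\end{proposition}

\subsection{A compound Poisson moving average}
Let $w=\ell^d=A_n^{1/(\gamma+1)}$ and $M=w^{\gamma/q}$, so that $wM=A_n^{1/p}$. Let $\Pi$ be a Poisson process of intensity $1/A_n$ with independent symmetric signs $\epsilon_y$, independent of $W$. Define
\begin{equation}\label{eq:field2}
e(x)=(1-M^2w^{-\gamma})^{1/2}G(x)+M\sum_{y\in\Pi}\epsilon_y1\{x\in y+\ell R_0\}.
\end{equation}

\begin{proposition}\label{p:pois}\leavevmode
\begin{itemize}
\item[(i)] The field \eqref{eq:field2} satisfies Assumption \ref{a:model}(ii) and (iii), even with $\beta$ in place of $\alpha$, for a constant $K_0$ independent of $n$.
\item[(ii)] Uniformly over linear estimators, $\sup_{\cM}\E\|\check m-m_0\|_\infty\gtrsim\delta_{n,3}$.
\item[(iii)] Suppose that Assumption \ref{a:sieve} holds, $J\le A_n/w$ and $\varsigma\le1$. For this field and $m_0=0$, there is $c>0$ with $\liminf_n\Prob(\|\hat m\|_\infty\ge cJA_n^{1/p-1})>0$.
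\end{itemize}
\end{proposition}

Both fields are $\beta$-mixing with the stated bound. Hence none of our thresholds improves if $\beta$-mixing is assumed.

\section{Conclusion}\label{sec:con}

We have characterized the mixing and moment exponents under which spline and wavelet ridge estimators of a spatial trend attain Stone's uniform rate, for every $s\ge1$. For $\gamma\ge s$ and $p>2$, we have also found the exact linear and minimax rates. Outside this range we show that the ridge estimator misses Stone's rate, but we do not find the exact rate. Fields with a volume exponent below one are covered by our upper bounds with $s=1$, and we do not claim sharpness for that smaller class. As usual in minimax theory, the least favorable fields depend on $n$.

\appendix

\section{Proofs for Section \ref{sec:main}}

In all proofs we write $N=A_n$. The terminology and the lemmas of Appendix \ref{app:aux} are used freely.

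\subsection{Proof of Proposition \ref{p:FN}}
Let $R(V,x)$ denote the expression in braces in \eqref{eq:FN}. No constant below depends on $L$.

(Step 1) We make two reductions. First, we may assume $2s>\gamma+1$. Otherwise put $\epsilon=\gamma+1-p\in(0,\gamma-1)$ and $2s'=\gamma+1+\epsilon$. Then $s<s'<\gamma$, and \eqref{eq:mix} holds with $s'$. Since $V\le x^2$, we have $V^{2s'-\gamma}x^{-2s'}\le Vx^{-p}$, so the result for $s'$ implies the result for $s$.

Second, it is enough to find $\Lambda'\subset\Lambda$ with $|\Lambda'|\ge7|\Lambda|/8$ and
\begin{equation}\label{eq:part}
\Prob\Big(\Big|\sum_{k\in\Lambda'}X_k\Big|>Cx\Big)\lesssim R(V,x).
\end{equation}
Indeed, apply this repeatedly to the remaining indices, at stage $i\ge0$ with $V_i=8^{-i}V$ and $x_i=2^{-i/(p\vee2s)}x$. Then $x_i^2\ge LV_i$ and $\sum_ix_i\lesssim x$. Since $2s-\gamma>1$, we also have $R(V_i,x_i)\le4^{-i}R(V,x)$. No index remains once $V_i<1$, and a union bound gives \eqref{eq:FN}.

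If $x<L$, then \eqref{eq:part} holds for $\Lambda'=\Lambda$ by Markov's inequality, as $V/x\le L^{p-1}Vx^{-p}$. So let $x\ge L$.

(Step 2) We choose $\Lambda'$ and truncate. Put
\[
M=(x/L)^{\gamma/(q+\gamma)}\ge1,\qquad\ell=\lfloor(x/(LM))^{1/d}\rfloor\ge1,\qquad w_j=(2^j\ell)^d.
\]
Then $Mw_0\le x/L\le2^dMw_0$, and the definition of $p$ gives
\begin{equation}\label{eq:bal}
VM^{1-q}/x+Vw_0^{1-\gamma}(M/x)^2\lesssim L^{p-1}Vx^{-p}.
\end{equation}
Define $j_*\in\R$ by $(2^{j_*}\ell)^d=V$, and put $\theta_j=\{j^{-2}+(1+|j-j_*|)^{-2}\}/(40d)$. Let $\Lambda'$ be the $(\ell,\theta)$-separated set given by Lemma \ref{l:sep}, with partitions $\cP_j$.

Let $\bar X_k$ be $X_k1\{|X_k|\le M\}$ minus its mean. Then $|\bar X_k|\le2M$, $\|\bar X_k\|_q\le2$, $\E\bar X_k^2\le1$ and $\E|X_k-\bar X_k|\le2M^{1-q}$. By Markov's inequality and \eqref{eq:bal}, it suffices to prove \eqref{eq:part} for $U=\sum_{k\in\Lambda'}\bar X_k$.

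(Step 3) We control the sums of squares $Q_B=\sum_{k\in B}\bar X_k^2$. For $B\in\cP_j$, $j\ge1$, put $D_B=|B|+C_1jMx$, where $C_1\ge4$ is a large constant. Lemma \ref{l:pos}, applied to $B$ with $H=4M^2$, yields
\[
\Prob(Q_B>2D_B)\le\Prob(Q_B^*>D_B)+C|B|w_0^{1-\gamma}\Big(\frac M{jx}\Big)^2.
\]
The independent summands of $Q_B^*$ lie in $[0,4Mx/L]$, and $\E Q_B^*\le|B|$. Since $\|\bar X_k^2\|_q\le4M$, \eqref{eq:var} gives $\Var(Q_B^*)\lesssim M^2|B|$. By \eqref{eq:ben}, for $C_1$ large enough,
\[
\Prob(Q_B^*>D_B)\le\Big(\frac{L|B|}{\ee x^2}\Big)^{jL}\le\frac{|B|}V\Big(\frac{LV}{\ee x^2}\Big)^{jL}.
\]
Summing and using \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:Q}
\sum_{j\ge1}\sum_{B\in\cP_j}\Prob(Q_B>2D_B)\lesssim R(V,x).
\end{equation}

(Step 4) Let $U^*$ be the sum of independent copies of the variables $\sum_{k\in B}\bar X_k$, $B\in\cP_0$. We show that, for $\tau\in\R$,
\begin{equation}\label{eq:cf}
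|\E\exp(\ii\tau U/x)-\E\exp(\ii\tau U^*/x)|\lesssim(1+\tau^2)^{s\vee2}R(V,x).
\end{equation}
We apply \eqref{eq:tel} to $Z_k=\exp(\ii\tau\bar X_k/x)$. Fix $B\in\cP_j$ with children $B_1,\dots,B_m$. In the definition of $\Delta_B(Z)$, multiply each $Z_{B_i}$ by $\varphi(Q_{B_i}/(2D_B))$. These factors equal one unless $Q_B>2D_B$, so $\Delta_B(Z)$ changes by at most $(2^d+1)\Prob(Q_B>2D_B)$.

By the second formula in \eqref{eq:four}, the modified quantity is at most $\int_{\R^m}\Delta_B(Z^\omega)\prod_i|\chi_1(\omega_i)|\,d\omega$. Here $Z_k^\omega=\exp(-y_k+\ii z_k)$, with
\[
y_k=\frac{\bar X_k^2}{2D_B}\le\frac Mx,\qquad z_k=\frac{\tau\bar X_k}x+\omega_iy_k\qquad(k\in B_i).
\]
These variables satisfy
\[
y_k^2+z_k^2\le\Big\{(1+2\omega_i^2)\frac Mx+\frac{4\tau^2D_B}{x^2}\Big\}y_k\le C(1+\tau^2+\|\omega\|_\infty^2)\Big(\frac{jM}x+\frac{|B|}{x^2}\Big)y_k.
\]
Lemma \ref{l:thin} and the rapid decay of $\chi_1$ therefore give
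\[
\Delta_B(Z)\lesssim\Prob(Q_B>2D_B)+(1+\tau^2)^{s\vee2}\theta_j^{-d\gamma}w_j^{-\gamma}\Phi\Big(\frac{jM|B|}x+\frac{|B|^2}{x^2}\Big).
\]
Considering $|B|\le x$ and $|B|>x$ separately, the last factor is $\lesssim\Phi(jM|B|/x)+(|B|/x)^{2s}$. By \eqref{eq:sum} with $u=M/x$ and \eqref{eq:bal}, the first of these terms has total contribution $\lesssim R(V,x)$. For the second,
\[
\sum_{j\ge1}\sum_{B\in\cP_j}\theta_j^{-d\gamma}w_j^{-\gamma}\Big(\frac{|B|}x\Big)^{2s}\le\frac V{x^{2s}}\sum_{j\ge1}\theta_j^{-d\gamma}w_j^{-\gamma}(w_j\wedge V)^{2s-1}\lesssim\frac{V^{2s-\gamma}}{x^{2s}}.
\]
The last step holds because $w_j=2^{(j-j_*)d}V$, $2s-1-\gamma>0$ and $\theta_j^{-1}\lesssim(1+|j-j_*|)^2$. Together with \eqref{eq:Q}, this proves \eqref{eq:cf}.

(Step 5) The summands of $U^*$ are centered and bounded by $2x/L$, and $\Var(U^*)\lesssim V$ by \eqref{eq:var}. So \eqref{eq:ben} gives $\Prob(|U^*|>C_2x)\le2(LV/(\ee x^2))^L$ for a large constant $C_2$. By the first formula in \eqref{eq:four} and by \eqref{eq:cf},
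\[
\Prob(|U|>2C_2x)\le\Prob(|U^*|>C_2x)+\Big|\E\varphi\Big(\frac U{C_2x}\Big)-\E\varphi\Big(\frac{U^*}{C_2x}\Big)\Big|\lesssim R(V,x).
\]
This proves \eqref{eq:part}.\qed

\subsection{Proof of Proposition \ref{p:rate}}

(Step 1) We reduce the problem to a maximum of local sums. Let $\cE_n$ be the event that the spectrum of $\hat G$ lies in $[c,C]$ and that the support of each $\psi_{J,j}$ contains at most $Cn/J$ of the points $S_i/A_n$. Each row of $\hat G$ has a bounded number of nonzero entries. Each entry is an average of i.i.d.\ variables whose size and variance are $\lesssim J$. Hence (B2) and Bernstein's inequality give $\Prob(\cE_n^c)\lesssim J\exp(-c'n/J)$ for suitable constants.

By (B3), choose $\beta_0$ so that $f=m_0-\psi_J'\beta_0$ has $\|f\|_\infty\lesssim J^{-r/d}$. Lemma \ref{l:band} gives $\|\beta_0\|_\infty\lesssim J^{-1/2}$. On $\cE_n$, the coefficient vector $\hat\beta$ of $\hat m$ satisfies
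\[
\hat\beta-\beta_0=(\hat G+\varsigma I_J)^{-1}\Big[\frac1n\sum_{i=1}^n\psi_J(S_i/A_n)\{f(S_i/A_n)+v_i\}-\varsigma\beta_0\Big].
\]
Extend $(S_i,\varepsilon_i)$ to an infinite i.i.d.\ sequence, and put $\Xi_m=J^{-1/2}\sum_{i\le m}\psi_J(S_i/A_n)v_i\in\R^J$. By (B1) and Lemma \ref{l:band}, on $\cE_n$,
\begin{equation}\label{eq:dec}
\|\hat m-m_0\|_\infty\lesssim J^{-r/d}+\varsigma+J\|\Xi_n\|_\infty/n.
\end{equation}

(Step 2) We pass to a Poisson sample of bounded intensity. The summands of $\Xi_n$ are exchangeable, and $\Xi_n/n$ is the average of their means over all subsets of size $m\le n$. Hence $\E\|\Xi_m\|_\infty\ge(m/n)\E\|\Xi_n\|_\infty$ for $m\le n$. Let $\nu$ be an independent Poisson variable with mean $\mu=(n\wedge N)/4\asymp N$. Since $\E[\nu1\{\nu\le n\}]=\mu\Prob(\nu<n)\ge3\mu/4$,
\begin{equation}\label{eq:pois}
\E\|\Xi_n\|_\infty/n\lesssim\E\|\Xi_\nu\|_\infty/N.
\end{equation}

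(Step 3) Fix $j$ and put $V=N/J$. Consider the sites $S_i$, $i\le\nu$, for which $S_i/A_n$ lies in the support of $\psi_{J,j}$. They form a Poisson process of bounded intensity, and their number $\nu_j$ has mean $\lesssim V$. Let $\Lambda$ be the set of $k\in\Z^d$ such that $k+[0,1)^d$ contains one of them. Then $\Xi_{\nu,j}=\sum_{k\in\Lambda}X_k$, where $X_k$ collects the terms from cube $k$.

Condition on $\Lambda$. The configurations of pairs $(S_i,\varepsilon_i)$ in the cubes of $\Lambda$ are then independent of each other and of $e$. Let $\cG_k$ be generated by $\mathcal F_e(\{k\})$ and the configuration in cube $k$. Integrating out the configurations shows that \eqref{eq:mix} holds with $\kappa=K_0$. The variable $X_k$ is $\cG_k$-measurable, because a measurable stationary field with finite variance is continuous in $L^2$.

A Poisson variable with bounded mean, conditioned to be positive, has bounded moments. So $X_k$ is conditionally centered with a bounded $q$th moment. Put
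\[
x=J^{1/(2L)}\sqrt{LV}+N^{1/p}L^{1-1/p}+(JV^{2s-\gamma})^{1/(2s)},
\]
so that $R(V,x)\le3/J$. On $\{|\Lambda|\le C_3V\}$, apply Proposition \ref{p:FN} with $(C_3V,\sqrt{C_3}\,u)$ and integrate over $u\ge x$. Since $R(V,u)\le(x/u)^2R(V,x)$, this gives
\[
\E[(|\Xi_{\nu,j}|-Cx)_+\mid\Lambda]\lesssim x/J.
\]
For $C_3$ large, the remaining event contributes $\lesssim\E[\nu_j1\{\nu_j>C_3V\}]\lesssim\ee^{-V}\lesssim1/J$. Summing over $j$ yields $\E\|\Xi_\nu\|_\infty\lesssim x$. Now \eqref{eq:dec} and \eqref{eq:pois} give \eqref{eq:rate}, whose last three terms add up to $x/V$.\qed

\subsection{Proof of Theorem \ref{t:main}}
(i) The two conditions imply $\gamma>s$ and $p>2$. Apply Proposition \ref{p:rate} with $L=\log N$. The first three terms of \eqref{eq:rate} are $\lesssim\delta_{n,1}$. The fourth has order $(L/N)^{2r/(2r+d)-1/p}$, which is $\lesssim\delta_{n,1}$ by \eqref{eq:C2}. Whenever $J\asymp\delta^{-d/r}$, the fifth term is $\lesssim\delta$ if $\delta\gtrsim\delta_{n,2}$. By \eqref{eq:C1}, this applies to $\delta=\delta_{n,1}$. Markov's inequality and $\Prob(\cE_n^c)\to0$ finish the proof.

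(ii) If \eqref{eq:C1} fails, it also fails with $\gamma\vee s$ in place of $\gamma$, and this replacement can only shrink $\cM$. Proposition \ref{p:gauss}(ii) then gives the claim, for every estimator.

If \eqref{eq:C1} holds and \eqref{eq:C2} fails, then $1/(\gamma+1)<2r/(2r+d)$, so Proposition \ref{p:pois}(iii) applies for large $n$. Moreover $JN^{1/p-1}/\delta_{n,1}\gtrsim N^{1/p-r/(2r+d)}/\log N$, and the exponent is positive.\qed

\subsection{Proof of Theorem \ref{t:lin}}
The lower bound follows from Propositions \ref{p:gauss}(ii) and \ref{p:pois}(ii). For the upper bound, note that $\|\hat m\|_\infty\lesssim J\varsigma^{-1}n^{-1}\sum_i|Y(S_i)|$. Its conditional mean given the sites is $\lesssim N^2$, so $\cE_n^c$ contributes a negligible amount.

If \eqref{eq:C1} and \eqref{eq:C2} hold, use the preceding proof. Otherwise $\bar\delta_n\ge N^{c-r/(2r+d)}$ for some $c>0$, and we take a constant $L\ge1/(2c)$ in \eqref{eq:rate}. The third term is then $\lesssim\bar\delta_n$. So are the fourth and fifth terms, because $\bar\delta_n\ge\delta_{n,3}$ and $\bar\delta_n\ge\delta_{n,2}$.\qed

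\subsection{Proof of Theorem \ref{t:minimax}}
Part (i) is Proposition \ref{p:gauss}(ii). For the other parts, let $w\asymp N/(JK)$ be the volume of a box. Then $w\asymp\delta_{n,1}^{-2}$ in (ii) and $w\asymp(\lambda\delta_{n,2})^{-2}$ in (iii). In both cases $K\to\infty$, $w$ grows at least like a power of $N$, and $J^{-r/d}\lesssim w^{-1/2}$.

(Step 1) We show that every box retains $\gtrsim w$ sites with probability tending to one. A core has $m\asymp w$ cubes. A given collection of at least $m/2$ of them is empty with probability at most $\exp(-cm)$, since $n\gtrsim N$. So, for a small fixed $\epsilon$, fewer than $\epsilon m$ cubes are occupied with probability at most $(\ee/\epsilon)^{\epsilon m}\exp(-cm)\le\exp(-cm/2)$. A union bound proves the claim. From now on we condition on sites with this property.

(Step 2) We show that
\begin{equation}\label{eq:det}
\|\tilde m-m_0\|_\infty\lesssim T(m_0)+J^{-r/d}.
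\end{equation}
Let $f_0$ be a spline with $\|f_0-m_0\|_\infty\lesssim J^{-r/d}$. Both $T(f_0)$ and $T(\tilde m)$ are at most $\tau=T(m_0)+CJ^{-r/d}$. So in at least half of the boxes of each cell, the average of $\tilde m-f_0$ over the retained sites is at most $2\tau$ in absolute value.

Rescale a cell to $[0,1]^d$, where $\tilde m-f_0$ becomes a polynomial $P$ of bounded degree. Since $\|\nabla P\|_\infty\lesssim\|P\|_\infty$, we have $|P|\le2\tau+C\|P\|_\infty/k$ on a set of measure at least $1/2$. The supremum of $|P|$ over any such set is $\gtrsim\|P\|_\infty$, by the Remez inequality of \cite{BG73}. As $k\to\infty$, we get $\|P\|_\infty\lesssim\tau$, which proves \eqref{eq:det}.

(Step 3) We bound $T(m_0)$. By \eqref{eq:var}, $\E\bar r_B(m_0)^2\lesssim1/w$. So $I_B=1\{|\bar r_B(m_0)|>C_4w^{-1/2}\}$ has mean at most $\pi_0$, where $\pi_0\le1/32$ is as small as we wish if $C_4$ is large. We have $T(m_0)\le C_4w^{-1/2}$ unless $\sum_BI_B>K/4$ in some cell.

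Index the boxes of a cell by $\{1,\dots,k\}^d$. Boxes at index distance $a\ge1$ have cores at distance $\gtrsim aw^{1/d}$, and each core has at most $w$ cubes. Hence the $\sigma$-fields $\sigma(I_B)$ satisfy \eqref{eq:mix} with $\kappa\lesssim w^{s-\gamma}\le1$.

Let $\theta_j=j^{-2}/(16d)$, and let $\ell\ge1$ be an integer with $\ell^d\le K/16$. Lemma \ref{l:sep} gives a separated set of at least $7K/8$ boxes. Let $Q$ be the sum of the $I_B$ over this set. Lemma \ref{l:pos} with $H=1$ and $D=K/16$ yields
\begin{equation}\label{eq:cell}
\Prob\Big(\sum_BI_B>K/4\Big)\le\Prob(Q>K/8)\le\Prob(Q^*>K/16)+Cw^{s-\gamma}\ell^{d(1-\gamma)}/K.
\end{equation}

In case (ii), take $\ell=1$. Then $\Prob(Q^*>K/16)\le2^K\pi_0^{K/16}\le1/N$ for small $\pi_0$. The sum of \eqref{eq:cell} over the cells is $\lesssim J/N+\delta_{n,1}^{2(\gamma-s)-d/r}/K$, which tends to zero by \eqref{eq:C1}.

In case (iii), we have $K\ge N^c$ for some $c>0$. Take $\ell=\lfloor(K/L)^{1/d}\rfloor$ with a constant $L>\max\{16,32/c\}$. Then $\E Q^*\le K/32$, and $\Var(Q^*)\lesssim K$ by \eqref{eq:var}. So \eqref{eq:ben} gives $\Prob(Q^*>K/16)\le(CL/K)^{L/32}\le1/N$ for large $n$. The sum of \eqref{eq:cell} over the cells is
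\[
\lesssim J/N+Jw^s(wK)^{-\gamma}\asymp J/N+\lambda^{-2s}\delta_{n,2}^{-2s-(\gamma+1)d/r}N^{-\gamma}=o(1)+\lambda^{-2s}.
\]
In both cases the result follows from \eqref{eq:det}.\qed

\section{Proofs for Section \ref{sec:ex}}

We use the following observation twice. If a joint law is within total variation distance $\epsilon$ of some product law, then it is within $3\epsilon$ of the product of its own marginals.

\subsection{Proof of Proposition \ref{p:gauss}}

(Step 1) We check the moments. Stationarity is clear from the construction. Write $e(x)=W^*(1_{x+R_0})$, where $W^*=W+\sum_y(Z_y^*-Z_y)\phi_y$ and the sum is over isolated points. Condition on the positions of $\Pi$, but not on the marks. The $\phi_y$ are then orthonormal. The $Z_y^*$ are independent of each other and of the part of $W$ orthogonal to all $\phi_y$. Their density with respect to $N(0,1)$ is
\[
f(z)=1+\pi\{\exp(tz-t^2/2)-h(z)\}.
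\]
By \eqref{eq:match}, they have mean zero and variance one, so $e$ is centered and has the covariance of $G$. At each $x$, a bounded number of terms in \eqref{eq:field1} are nonzero. Each has $L^q$-norm $\lesssim tV^{-1/2}\le1$. Hence $\|e(0)\|_q\lesssim1$.

(Step 2) We check the mixing bound, still conditioning on the positions. Let $D$ be a bounded Borel set and put $\rho_y^2=\int_D\phi_y^2$. Then $\sum_y\rho_y^2\lesssim\mathrm{vol}(D)/V$. With respect to white noise on $D$, the restriction of $W^*$ to $D$ has density
\[
\prod_{y:\rho_y>0}(U_{\rho_y}f)\big(W(\phi_y1_D)/\rho_y\big),\qquad(U_\rho f)(z)=\E f\big(\rho z+\sqrt{1-\rho^2}Z\big).
\]
The arguments are independent standard normal variables. So the total variation distance from white noise on $D$ is at most $\sum_y\|U_{\rho_y}f-1\|_1$, with norms taken under $N(0,1)$.

Let $H_j$ be the orthonormal Hermite polynomials, for which $U_\rho H_j=\rho^jH_j$. By \eqref{eq:match}, the coefficients of $h$ of order $j\le k$ equal $t^j/\sqrt{j!}$, as do those of $\exp(tz-t^2/2)$. With $v=\rho t$, it follows that
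\[
\pi^{-1}\|U_\rho f-1\|_1\le\Big\|\exp(vz-v^2/2)-\sum_{j\le k}\frac{v^jH_j}{\sqrt{j!}}\Big\|_1+\rho^{k+1}\|h\|_2.
\]
The first term is $\lesssim v^{k+1}$ for $v\le1$, by Parseval's identity, and $\lesssim v^k$ for $v>1$, by the triangle inequality. The second is $\lesssim\rho^{k+1}t^k$. Since $k\le2s<k+1$ and $\rho\le1\le t$, both are $\lesssim(\rho t)^{2s}$. As $s\ge1$, the total variation distance is
\[
\lesssim\pi t^{2s}\Big(\sum_y\rho_y^2\Big)^s\lesssim V^{-\gamma}\mathrm{vol}(D)^s.
\]
The same bound holds after averaging over the positions.

Now let $|T|,|T'|\le b$ and $a=d(T,T')\ge2$. The $\sigma$-fields $\mathcal F_e(T)$ and $\mathcal F_e(T')$ are determined by $W^*$ on two essentially disjoint sets of volume at most $2^db$. White noise is independent on such sets, so their $\beta$-coefficient is $\lesssim\ell^{-d\gamma}b^s$. It vanishes for $a>C\ell$, because $e(x)$ depends only on $W$ and $\Pi$ within distance $O(\ell)$ of $x$. The case $a<2$ is trivial. This proves (i).

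(Step 3) We prove (ii) when \eqref{eq:C1} holds. Given $\delta\to0$ with $\delta\gtrsim\delta_{n,1}$, put $V=N\delta^{d/r}\to\infty$ and $t=c_0\delta\sqrt V$. For $y\in R_n$, define
\[
m_y(z)=tu_y(A_nz)=c_0\delta\int_{R_0}\phi\Big(\frac{A_nz+v-y}\ell\Big)dv.
\]
Since $A_{n,j}/\ell\asymp\delta^{-1/r}$, the function $m_y$ satisfies Assumption \ref{a:model}(i) for a small constant $c_0$. Also $\|m_y\|_\infty\gtrsim\delta$.

We compare $m_0=0$ with a mixture of the trends $m_y$. If the two laws of the whole process $m_0(\cdot/A_n)+e$ are within total variation distance $1/4$, so are the two laws of the data. Any estimator then has error $\gtrsim\delta$ with probability at least $3/8$ under one of these trends.

Take $\delta=c\delta_{n,1}$ and $e=G$. Mix uniformly over $m\asymp\delta^{-d/r}$ points $y$ for which the $\phi_y$ have disjoint supports. The trend $m_y$ amounts to adding the drift $t\phi_y$ to $W$, so the $\chi^2$-divergence is at most $\exp(t^2)/m$. Since $t^2=c_0^2c^{2+d/r}\log N$, this tends to zero for small $c$.

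(Step 4) Suppose that \eqref{eq:C1} fails. Take $\delta=c\delta_{n,2}$, define $V,t,m_y$ as in Step 3, and let $e$ be the field \eqref{eq:field1}. Note that $1\le t\le\sqrt V$ for large $n$. The number $\nu$ of points in $R_n$ marked ``shift'' is Poisson with mean
\[
\mu=2^{-d-3}\pi N/V\asymp N^{-\gamma}\delta^{-2s-(\gamma+1)d/r}=c^{-2s-(\gamma+1)d/r}.
\]
Choose $c$ so small that $\mu\ge16$.

Let $y$ be uniform on $R_n$ and independent of $(W,\Pi)$. Let $\Pi^+$ be $\Pi$ with an added point at $y$ marked ``shift'', and let $e^+$ be the field built from $(W,\Pi^+)$. With probability at least $7/8$, no point of $\Pi$ lies within distance $\ell$ of $y$. On this event $e^+=e+m_y(\cdot/A_n)$ on $R_n$.

On the other hand, the Mecke formula (\citealp[Theorem 4.1]{LP17}) shows that the law of $\Pi^+$ has density $\nu/\mu$ with respect to that of $\Pi$. So the laws of $e^+$ and $e$ are within $\E|\nu/\mu-1|/2\le1/(2\sqrt\mu)\le1/8$. Altogether, the laws of $e$ and $e+m_y(\cdot/A_n)$ on $R_n$ are within $1/4$, as required.\qed

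\subsection{Proof of Proposition \ref{p:pois}}
(i) The number of cubes $y+\ell R_0$ that cover a given point is Poisson with mean $w^{-\gamma}\le1$. Hence $e(0)$ has variance one and $\E|e(0)|^q\lesssim1+M^qw^{-\gamma}=2$.

Let $|T|,|T'|\le b$ and $a=d(T,T')\ge2$. Deleting the cubes that meet $T+[0,1)^d$ makes the field on the two sets independent. There is a cube to delete with probability $\lesssim bw^{-\gamma}$. So the $\beta$-coefficient is $\lesssim b\ell^{-d\gamma}$, and it vanishes for $a>\ell+2$.

(ii) For a linear estimator and a function $f$ on $R_n$, write $\mathcal Af=\sum_ia_if(S_i)$, and put $D(y)=\|\mathcal A1_{y+\ell R_0}\|_\infty$. Let $F$ be the event that $\Pi$ has exactly one point $y$ in $R_n+\ell R_0$ and that $y\in R_n/2$. Then $\Prob(F)\to2^{-d}/\ee$. Given $F$, the point $y$ is uniform on $R_n/2$ and independent of the sites. If $m_0=0$, then on $F$ at least one of the two values of $\epsilon_y$ gives $\|\check m\|_\infty\ge MD(y)$. Thus
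\begin{equation}\label{eq:sign}
\Prob\big(\|\check m\|_\infty\ge MD(y)\mid F,y,S_1,\dots,S_n\big)\ge1/2.
\end{equation}
Writing $\mathcal R$ for the maximal risk, we get $\int_{R_n/2}\E D(y)\,dy\lesssim N\mathcal R/M$.

Let $\delta=\delta_{n,3}$ and $V=N\delta^{d/r}$. Then $\delta V=wM$, so $V/w\to\infty$. Choose $\asymp N/V$ disjoint cubes $B_k=y_k+V^{1/d}R_0$ in $R_n/2$, and put
\[
f_k=\frac{c_0\delta}w\int\phi\Big(\frac{y-y_k}{V^{1/d}}\Big)1_{y+\ell R_0}\,dy.
\]
This is an average of translates of $c_0\delta\phi((\cdot-y_k)/V^{1/d})$. So $f_k(A_n\cdot)$ is an admissible trend for small $c_0$, and $\|f_k\|_\infty\ge c\delta$. Jensen's inequality, given the sites, yields $\E\|\mathcal Af_k-f_k(A_n\cdot)\|_\infty\le\mathcal R$. Therefore
\[
c\delta-\mathcal R\le\E\|\mathcal Af_k\|_\infty\le\frac{C\delta}w\int_{B_k}\E D(y)\,dy.
\]
Averaging over $k$ gives $c\delta-\mathcal R\le C\mathcal R\,\delta V/(wM)=C\mathcal R$, which proves (ii).

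(iii) Work on the event $\cE_n$ from Step 1 of the proof of Proposition \ref{p:rate}. It concerns the sites only, and its probability tends to one. Let $n_y$ be the number of sites in $y+\ell R_0$, and put $b=n^{-1}\sum_i\psi_J(S_i/A_n)1\{S_i\in y+\ell R_0\}$.

Since $w\le N/J$, the vector $b$ has a bounded number of nonzero entries. By (B3) and Lemma \ref{l:band}, $1=\psi_J'\beta_1$ with $\|\beta_1\|_\infty\lesssim J^{-1/2}$. So $n_y/n=\beta_1'b\lesssim J^{-1/2}\|b\|_\infty$. Using Lemma \ref{l:band} again,
\[
D(y)\gtrsim\sqrt J\,\|(\hat G+\varsigma I_J)^{-1}b\|_\infty\gtrsim\sqrt J\,\|b\|_\infty\gtrsim Jn_y/n.
\]
As $nw/N\to\infty$, we have $n_y/n\gtrsim w/N$ with probability tending to one. The claim follows from \eqref{eq:sign} and $wM=N^{1/p}$.\qed

\section{Auxiliary lemmas}\label{app:aux}

Except in Lemma \ref{l:band}, we assume \eqref{eq:mix}, $\gamma\ge s\ge1$ and $p>2$. In particular, $\gamma>1$.

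We first recall three standard facts. Let $U,U'$ be measurable with respect to $\sigma$-fields with mixing coefficient $\bar\alpha$. Then $|\E UU'-\E U\E U'|$ is at most $16\bar\alpha$ for complex variables bounded by one, and at most $8\bar\alpha^{1-2/q}\|U\|_q\|U'\|_q$ for real variables (\citealp[Section 1.2]{Do94}). Since $\gamma(1-2/q)>1$, real $\cG_k$-measurable variables $U_k$ satisfy, when $\kappa\lesssim1$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_{k\in B}U_k\Big)\lesssim|B|\max_k\|U_k\|_q^2.
\end{equation}
Next, let $U_i$ be independent and centered, with $|U_i|\le H$ and total variance at most $\sigma^2$. The inequality of \cite{Be62} implies
\begin{equation}\label{eq:ben}
\Prob\Big(\sum_iU_i\ge t\Big)\le\Big(\frac{\ee\sigma^2}{Ht}\Big)^{t/H},\qquad t>0.
\end{equation}
Finally, fix a smooth $\varphi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Fourier inversion of $\varphi(y)$ and of $\ee^y\varphi(y)$ gives Schwartz functions $\chi_0,\chi_1$ with
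\begin{equation}\label{eq:four}
\varphi(y)=\int\chi_0(\omega)\exp(\ii\omega y)\,d\omega=\int\chi_1(\omega)\exp(-y+\ii\omega y)\,d\omega.
\end{equation}

Let $\ell\ge1$ be an integer, $w_j=(2^j\ell)^d$, and $\theta=(\theta_j)_{j\ge1}$ a positive sequence. We call a finite set $\Lambda\subset\Z^d$ \emph{$(\ell,\theta)$-separated} if it has partitions $\cP_0,\dots,\cP_m=\{\Lambda\}$ with two properties. Each block of $\cP_j$ has at most $w_j$ points. For $j\ge1$, each block of $\cP_j$ is a union of at most $2^d$ blocks of $\cP_{j-1}$, its \emph{children}, at mutual distances at least $\theta_j2^{j-1}\ell$. Every block is then itself $(\ell,\theta)$-separated.

Such Cantor-type sets are used for sequences by \cite{MPR}. \cite{BCZ} use them for fields, together with an induction on the remaining indices as in Step 1 of the proof of Proposition \ref{p:FN}.

\begin{lemma}\label{l:sep}
If $\sum_j\theta_j\le1/(8d)$, then every finite nonempty $\Lambda\subset\Z^d$ has an $(\ell,\theta)$-separated subset $\Lambda'$ with $|\Lambda'|\ge7|\Lambda|/8$.
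\end{lemma}

\begin{proof}
Choose $m\ge1$ so that $2^{m-1}\ell$ exceeds the diameter of $\Lambda$, and let $u$ be uniform on $[0,2^{m-1}\ell)^d$. Keep the points of $\Lambda$ that lie in $u+2^j\ell(\Z^d+[\theta_{j+1},1)^d)$ for all $0\le j<m$. A point is discarded with probability at most $d\sum_j\theta_j\le1/8$. So for some $u$, the kept set $\Lambda'$ is large enough. For $j<m$, let $\cP_j$ consist of the nonempty intersections of $\Lambda'$ with the cubes $u+2^j\ell(i+[0,1)^d)$, $i\in\Z^d$. Together with $\cP_m=\{\Lambda'\}$, these partitions have the required properties.
\end{proof}

Let $\Lambda$ be $(\ell,\theta)$-separated, and let $Z_k$ be complex $\cG_k$-measurable variables with $|Z_k|\le1$. Put $Z_B=\prod_{k\in B}Z_k$. For a block $B$ with children $B_i$, put $\Delta_B(Z)=|\E Z_B-\prod_i\E Z_{B_i}|$. Telescoping gives
\begin{equation}\label{eq:tel}
\Big|\E Z_\Lambda-\prod_{B\in\cP_0}\E Z_B\Big|\le\sum_{j\ge1}\sum_{B\in\cP_j}\Delta_B(Z).
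\end{equation}

The classical bound of \cite{VR59} for $\Delta_B(Z)$ carries the factor $|B|^s$. The next lemma reduces this factor. Let $\Phi(b)=b^2$ for $0\le b\le1$ and $\Phi(b)=b^s$ for $b>1$. This function is increasing, and $\Phi(cb)\le c^{s\vee2}\Phi(b)$ for $c\ge1$.

\begin{lemma}\label{l:thin}
Let $B\in\cP_j$, $j\ge1$, and $u>0$. For $k\in B$, let $Z_k=\exp(-y_k+\ii z_k)$, where $y_k\ge0$ and $z_k$ are real $\cG_k$-measurable variables with $y_k^2+z_k^2\le uy_k$. Then
\[
\Delta_B(Z)\lesssim\kappa\,\theta_j^{-d\gamma}w_j^{-\gamma}\Phi(u|B|).
\]
\end{lemma}

\begin{proof}
If $u\le1$, then $y_k\le1$, so $\mathrm{Re}(1-Z_k)\ge1-\exp(-y_k)\ge y_k/2$. Also $|1-Z_k|^2\le y_k^2+z_k^2\le uy_k$. Hence
\[
|Z_k-1+u|^2=|1-Z_k|^2-2u\,\mathrm{Re}(1-Z_k)+u^2\le u^2.
\]
Thus $Z_k=1-u+u\zeta_k$ with $\cG_k$-measurable $\zeta_k$ and $|\zeta_k|\le1$. If $u>1$, we replace $u$ by one, and this representation is trivial.

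Let $T$ be an independent random subset of $B$ that contains each point independently with probability $u$. Expanding the products shows that, for disjoint $B',B''\subset B$,
\[
\E Z_{B'}Z_{B''}-\E Z_{B'}\E Z_{B''}=\E_T\big[\E\zeta_{T\cap B'}\zeta_{T\cap B''}-\E\zeta_{T\cap B'}\E\zeta_{T\cap B''}\big],
\]
where the inner expectations are taken with $T$ fixed. The bracket vanishes unless $|T|\ge2$, and its modulus is at most $16\kappa\,d(B',B'')^{-d\gamma}|T|^s$.

Put $b=u|B|$. Then $\E[|T|^s1\{|T|\ge2\}]\lesssim\Phi(b)$. For $b\le1$ this follows from $\Prob(|T|=i)\le b^i/i!$, and for $b>1$ it is the usual bound on binomial moments. Splitting off the children of $B$ one at a time completes the proof.
\end{proof}

If $\theta_j\gtrsim j^{-2}$ and $0<u\le1/w_0$, then
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\sum_{B\in\cP_j}\theta_j^{-d\gamma}w_j^{-\gamma}\Phi(ju|B|)\lesssim|\Lambda|w_0^{1-\gamma}u^2.
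\end{equation}
Indeed, $\Phi(ju|B|)\le(ju|B|)^2(j2^{jd})^{(s-2)_+}$ and $\sum_{B\in\cP_j}|B|^2\le|\Lambda|w_j$. The resulting series in $j$ converges because $1-\gamma+(s-2)_+<0$.

\begin{lemma}\label{l:pos}
Let $\Lambda$ be $(\ell,\theta)$-separated with $\theta_j\gtrsim j^{-2}$, and let $\xi_k\in[0,H]$ be $\cG_k$-measurable. Put $Q=\sum_{k\in\Lambda}\xi_k$, and let $Q^*$ be the sum of independent copies of the variables $\sum_{k\in B}\xi_k$, $B\in\cP_0$. Then for $D\ge Hw_0$,
\[
\Prob(Q>2D)\le\Prob(Q^*>D)+C\kappa|\Lambda|w_0^{1-\gamma}(H/D)^2.
\]
\end{lemma}

\begin{proof}
We have $\Prob(Q>2D)-\Prob(Q^*>D)\le\E\varphi(Q^*/D)-\E\varphi(Q/D)$. Use the second formula in \eqref{eq:four}, and apply \eqref{eq:tel} to $Z_k=\exp((-1+\ii\omega)\xi_k/D)$. Lemma \ref{l:thin} applies with $u=(1+\omega^2)H/D$. By \eqref{eq:sum}, the right side of \eqref{eq:tel} is $\lesssim(1+\omega^2)^{s\vee2}\kappa|\Lambda|w_0^{1-\gamma}(H/D)^2$. Integrate against $|\chi_1|$.
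\end{proof}

The last lemma is a version of the bound of \cite{DMS} for band matrices.

\begin{lemma}\label{l:band}
Assume (B1) and (B2). Let $\Gamma$ be a symmetric $J\times J$ matrix with spectrum in $[c,C]$, such that $\Gamma_{jk}=0$ when $\psi_{J,j}$ and $\psi_{J,k}$ have disjoint supports. Then $\|\Gamma\|_\infty+\|\Gamma^{-1}\|_\infty\lesssim1$. Moreover, $\|\psi_J'\beta\|_\infty\asymp\sqrt J\|\beta\|_\infty$ for $\beta\in\R^J$.
\end{lemma}

\begin{proof}
The bound for $\Gamma$ is immediate. Write $\Gamma^{-1}=C^{-1}\sum_{i\ge0}(I_J-\Gamma/C)^i$. The $i$th power has spectral norm at most $(1-c/C)^i$, and by (B1) it has $\lesssim(i+1)^d$ nonzero entries in each row. Summing over $i$ gives the bound for $\Gamma^{-1}$. For the last claim, the upper bound follows from (B1). The lower bound follows from $\beta=\Gamma^{-1}\int\psi_J(\psi_J'\beta)$ with $\Gamma=\int\psi_J\psi_J'$, since $\int|\psi_{J,j}|\lesssim J^{-1/2}$.
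\end{proof}

\end{document}
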